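# The Long-Run Cost of Denied Observation: Best-Response Learning on Arbitrary Information Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for multiagent submodular maximization under denied observation are usually stated for Nash equilibria, at which the agents may never settle. We study what $n$ agents achieve in the long run when a uniformly random agent best responds at each step and ties are broken in the worst case. On every information graph, marginal contribution utilities guarantee at least half the worst-case efficiency of one greedy pass in random order. No *standard* design beats that pass by more than a factor $O(\log n)$, where a design is standard if it pays an action at most its stand-alone value, and pays it in full when no overlap is observed. For covering objectives, the best guarantee of a standard design lies between $1/(2+\bar\alpha)$ and $O(\log^5 n)/\bar\alpha$. Here $\bar\alpha$ is the expected size, under a random ordering, of the largest set of agents none of whom observes an earlier one. These values can be far below the price of anarchy. If every agent observes exactly its predecessors, all marginal contribution equilibria are within a factor 2 of optimal. Yet low-temperature log-linear learning guarantees only $n^{-1/2}$ of the optimum, up to logarithmic factors, and no separable standard design improves this exponent.

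## I. Introduction

Game-theoretic control divides the design of a multiagent system into two tasks: choosing utility functions with good equilibria, and choosing a learning rule that finds them. For submodular objectives and full information, this division works well. Every equilibrium of a valid utility game attains half of the optimum [2]. Marginal contribution utilities also make the objective a potential function, which best-response dynamics and low-temperature log-linear learning ascend [3].

Grimsman, Seaton, Marden, and Brown [1] asked what remains when observations are denied. They proved that $k$ blind or isolated agents lower the price of anarchy to $1/(2+k)$, and they left open the effect of arbitrary losses and the best choice of utilities. Later work studies these questions at equilibrium [4]–[6]. For example, Singh and Brown [6] show that marginal contribution keeps the guarantee $1/2$ in covering games as long as, of any two agents, at least one observes the other. A parallel literature treats one greedy pass in a prescribed order [7], [8].

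However, a general pattern of denied observations destroys the potential function. A pure equilibrium need not exist, and learning need not stay near one that does. Goemans, Mirrokni, and Vetta [9] showed that best-response cycles can lose a factor of order $n$ in valid utility games without a potential. Guarantees for no-regret algorithms on networks are available [11], but they do not apply to best response or to the log-linear rule simulated in [1].

This paper bounds the long-run performance of these rules on every information graph. Theorem 1 shows that, with worst-case ties and up to a logarithmic factor, best responding forever is as good as one greedy pass in random order. It also shows that marginal contribution is optimal among standard designs up to that factor. Theorem 2 evaluates the guarantee for covering objectives, up to logarithmic factors, in terms of one graph parameter. Theorem 3 gives explicit guarantees for all submodular objectives.

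One might suspect that the negative results are caused by adversarial tie-breaking. Theorem 4 shows that on acyclic hierarchies log-linear learning produces a square-root loss on its own, under every separable standard design. Theorem 5 shows the same loss for marginal contribution in a game with no ties.

### A. Model Preliminaries

An *instance* has agents $N=\{1,\dots,n\}$ with $n\ge2$, a finite resource set $\mathcal R$, nonempty action sets $\mathcal A_i\subseteq2^{\mathcal R}$, and a normalized, nondecreasing, submodular objective $W:2^{\mathcal R}\to\mathbb R$. We write $W(a_S)$ for the value of the union of the actions of the agents in $S$, and $W(x\mid Y)=W(x\cup Y)-W(Y)$. The instance is *covering* if $W(Y)=\sum_{r\in Y}v_r$ with all $v_r\ge0$.

Let $o$ be an optimal profile, with value $\mathrm{OPT}>0$. Put $z_i^*=W(o_i\mid o_1,\dots,o_{i-1})$, so that $\sum_i z_i^*=\mathrm{OPT}$. For every $Y\subseteq\mathcal R$, submodularity gives

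$$\sum_i\big(z_i^*-W(o_i\mid Y)\big)^+\le\sum_i\big(z_i^*-W(o_i\mid Y,o_1,\dots,o_{i-1})\big)\le W(Y).\tag{1}$$

All constants hidden by $O(\cdot)$ are absolute.

### B. Denied Observations

An *information graph* $G$ specifies the set $N_i\subseteq N\setminus\{i\}$ of agents whose actions agent $i$ observes. The graph is arbitrary. In [1], a blind agent has $N_i=\emptyset$, an isolated agent is in addition observed by nobody, and the uncompromised agents all observe one another.

### C. Utility Design

A *design* $U$ supplies utilities $U_i(x,a_{N_i})$ for each instance. Marginal contribution is the design $\mathrm{MC}_i(x,a_{N_i})=W(x\mid a_{N_i})$.

**Definition 1.** A design is *standard* if $U_i(x,a_{N_i})\le W(x)$, with equality whenever $W(x\mid a_{N_i})=W(x)$.

No linearity is assumed. Any utility lying between the marginal contribution and the stand-alone value is standard. This includes the Shapley value among the observed agents, the consistent valid utilities of [4], and marginal contribution with respect to any subset of $N_i$.

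**Definition 2.** A standard design for covering instances is *separable* if

$$U_i(x,a_{N_i})=\sum_{r\in x}v_r\,f_i\big(\{j\in N_i:r\in a_j\}\big),\qquad f_i(X)\le f_i(\emptyset)=1,$$

where the functions $f_i$ may depend on $G$ but not on the instance.

### D. Evaluating a Design: Long-Run Efficiency

At each step $t=1,2,\dots$, an agent is selected uniformly at random, independently of the past. Under *best response*, it moves to an action maximizing its utility. The tie-breaking rule may be randomized and may depend on the past. For a process $X(t)$ and a horizon $H$, write $\langle X\rangle=\frac1H\sum_{t=0}^{H-1}\mathbb E X(t)$. The *long-run efficiency* is

$$\mathrm{LR}(U,G)=\inf\ \liminf_{H\to\infty}\frac{\langle W(a)\rangle}{\mathrm{OPT}},$$

where the infimum is over instances, initial profiles, and tie-breaking rules. We write $\mathrm{LR}_{\rm cov}$ when only covering instances are allowed. This is the reciprocal of a worst-case-tie version of the price of sinking [9].

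An update is an *$\eta$-best response* if its conditional expected utility is within $\eta$ of the maximum. In *log-linear learning* at temperature $T$, the selected agent chooses $x$ with probability proportional to $e^{U_i(x,a_{N_i})/T}$. With at most $m$ actions, this is an $\eta$-best response for $\eta=T\ln m$. Every guarantee in Section II extends to $\eta$-best responses with an additive welfare loss of at most $n\eta$.

Our benchmark is the *random greedy pass*. Agents arrive in uniformly random order, and $P_i$ denotes the members of $N_i$ that arrive before $i$. Each agent acts once, maximizing $W(x\mid a_{P_i})$. Let $\gamma(G)$ be the infimum of $\mathbb EW(a)/\mathrm{OPT}$ over instances and over tie-breaking rules that depend only on the past.

## II. Results

### A. Long-Run Efficiency on an Arbitrary Graph

**Theorem 1.** *For every information graph $G$ and every standard design $U$,*

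$$\mathrm{LR}(\mathrm{MC},G)\ge\tfrac12\gamma(G),\qquad \mathrm{LR}(U,G)\le O(\log n)\,\gamma(G).$$

At equilibrium, every agent has responded to everything it observes. Along a trajectory, an agent has responded to a neighbor's current action only if that action was in place at its own last update. The last updates occur in random order, so each snapshot of the trajectory resembles a random greedy pass. Conversely, a bad pass can be replayed forever on a logarithmic number of copies of the resources. For full information, the performance of a single round of best responses was studied by Mirrokni and Vetta [10].

The proof uses the following notion. An *online assignment* consists of a uniformly random order and random sets $e_1,\dots,e_n\subseteq\mathcal R$ with this property: given the first $k$ agents and their sets, the order of the remaining agents is uniform. It can therefore be generated one arrival at a time.

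Relative to targets $z_i\ge0$, not all zero, its *shortfall* is

$$S=\sum_i\big(z_i-W(e_i\mid e_{P_i})\big)^+.$$

It is *exact* if $W(e_i)=W(e_i\mid e_{P_i})=z_i$ always holds. The *cost* of an exact assignment is $\mathbb EW(e)/\sum_i z_i$.

**Lemma 1.** *Every online assignment can be converted to an exact one, for another submodular objective, with cost at most $\mathbb E[W(e)+S]/\sum_i z_i$. Every exact assignment has cost at least $\gamma(G)$.*

*Proof.* Create one resource $\omega$ for each possible history of arrivals and sets. Let $i(\omega)$ be its last agent, $e(\omega)$ that agent's set, and $s(\omega)$ that agent's term in $S$. Define

$$g(Y)=W\Big(\bigcup_{\omega\in Y}e(\omega)\Big)+\sum_{\omega\in Y}s(\omega),\qquad W'(Y)=\min_{Z\subseteq Y}\Big[g(Z)+\sum_{\omega\in Y\setminus Z}z_{i(\omega)}\Big].$$

The function $g$ is normalized, nondecreasing, and submodular. So is $W'$, since convolution with a nonnegative modular function preserves these properties [12]. Also $W'\le g$.

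Give agent $i$ the single resource $\omega_i$ that records the history through its arrival. For every $Z\subseteq\{\omega_j:j\in P_i\}$, we have

$$g(\omega_i\mid Z)\ge W(e_i\mid e_{P_i})+s(\omega_i)\ge z_i.$$

Hence $W'(\omega_i\mid Y)=z_i$ for all $Y\subseteq\{\omega_j:j\in P_i\}$. The new assignment is exact, and its value is at most $W(e)+S$.

For the second claim, take an exact assignment. Let $\mathcal A_i$ contain the possible values of $e_i$ and a new private resource that always adds $z_i$ to the objective. Every action of $i$ has value $z_i$, so $e_i$ is a greedy choice, while $\mathrm{OPT}=\sum_i z_i$. ∎

**Lemma 2.** *Consider $\eta$-best responses under $\mathrm{MC}$. At time $t$, order the agents by their last update and set $e_i=a_i(t)$. This is an online assignment. Its shortfall $S(t)$ relative to $z^*$ satisfies*

$$\langle S\rangle\le\langle W(a)\rangle+n\eta+n\,\mathrm{OPT}/H.$$

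*Proof.* Extend the independent selections to all steps $u\le0$, with an agent selected at such a step keeping its initial action. Every agent then has a last update.

The $k$th of the last updates occurs at step $u$, with remaining set $J$ of size $n-k$, exactly when two conditions hold. The agent selected at $u$ is outside $J$, and the set of agents selected in $(u,t]$ is $J$. Given this event, the history through $u$ determines the first $k$ agents and their sets. The selections in $(u,t]$ are independent of that history, and the event is invariant under permuting $J$ within those selections. Thus $J$ is ordered uniformly.

Suppose the last update of $i$ is at step $u\ge1$. The agents in $P_i$ already hold their final actions, so

$$W(e_i\mid e_{P_i})\ge W\big(e_i\mid a_{N_i}(u-1)\big)\ge W\big(o_i\mid a(u-1)\big)-\xi_u,$$

where $\xi_u\ge0$ is the gap between the best utility and the chosen one.

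This event has probability $\frac1n(1-\frac1n)^{t-u}$ and is independent of $a(u-1)$. Conditional on it, $\mathbb E\xi_u\le\eta$. Summing over $i$ and applying (1) gives

$$\mathbb ES(t)\le\sum_{u=1}^t\tfrac1n\big(1-\tfrac1n\big)^{t-u}\big[\mathbb EW(a(u-1))+n\eta\big]+\big(1-\tfrac1n\big)^t\mathrm{OPT}.$$

Averaging over $t$ proves the lemma. ∎

**Lemma 3.** *If there is an exact assignment of cost $c$, then $\mathrm{LR}(U,G)\le O(\log n)\,c$ for every standard $U$. If its objective is covering, the same holds for $\mathrm{LR}_{\rm cov}$.*

*Proof.* Let $B=\lceil22\ln n\rceil$. Take $2B$ disjoint copies of the resources, indexed by $\{0,1\}\times\{1,\dots,B\}$, and add their objectives. Agent $i$ may choose any possible value of $e_i$ in any copy, or a private resource that always adds $z_i$. Then $\mathrm{OPT}=\sum_i z_i$. Under a standard design, any action with marginal contribution $z_i$ is a best response.

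Divide time into epochs of $\lceil3n\ln n\rceil$ steps. In epoch $h$, start a fresh run of the assignment in each copy $(h\bmod2,b)$. An agent making its $b$th update of the epoch is the next arrival in run $b$. It plays the set returned by that run if this set has marginal contribution $z_i$ at that moment. Otherwise, or if $b>B$, it plays its private resource. This is a legitimate tie-breaking rule.

By symmetry, the order of the $b$th updates counted from the start of an epoch is uniform. Each run is therefore an initial segment of the assignment and has expected value at most $c\cdot\mathrm{OPT}$.

Fix a time in epoch $h\ge3$. The number of updates of one agent in an epoch is binomial with mean between $3\ln n$ and $4\ln n$. It is zero with probability at most $n^{-3}$, and it exceeds $B$ with probability at most $(4e\ln n/B)^B\le n^{-3}$. Thus, with probability at least $1-4n^{-2}$, every agent updates in each of epochs $h-2$ and $h-1$, and none updates more than $B$ times in epoch $h-1$ or $h$.

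In that event, the copies used in epochs $h-1$ and $h$ are vacant when those epochs begin. Exactness implies that all returned sets are played. The current profile is then contained in $2B$ runs, and

$$\mathbb EW(a(t))\le(2Bc+4n^{-2})\,\mathrm{OPT}.$$

Finally, $c\ge1/n$ because $W(e)\ge\max_i z_i$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to each snapshot in Lemma 2 and average. This gives

$$\gamma(G)\,\mathrm{OPT}\le\langle W(a)\rangle+\langle S\rangle\le2\langle W(a)\rangle+n\eta+n\,\mathrm{OPT}/H,$$

which proves the first inequality.

For the second, any random greedy pass is an online assignment with $W(e_i\mid e_{P_i})\ge W(o_i\mid e)$. By (1), its shortfall relative to $z^*$ is at most $W(e)$. Lemma 1 therefore gives exact assignments of cost at most $2\gamma(G)+\varepsilon$ for every $\varepsilon>0$. Apply Lemma 3. ∎

### B. Covering Objectives

Given an order of the agents, call a set *effectively blind* if none of its members observes an earlier member. Let $\bar\alpha(G)$ be the expected size of the largest effectively blind set under a uniformly random order.

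**Theorem 2.** *For every information graph $G$ and every standard design $U$,*

$$\mathrm{LR}_{\rm cov}(\mathrm{MC},G)\ge\frac1{2+\bar\alpha(G)},\qquad \mathrm{LR}_{\rm cov}(U,G)\le\frac{O(\log^5n)}{\bar\alpha(G)}.$$

Thus $\bar\alpha$ plays the role that the number of compromised agents plays in [1]. If all observation is mutual, $\bar\alpha$ is the independence number. If every agent observes exactly its predecessors, the independence number is 1, but $\bar\alpha$ is the expected length of the longest decreasing subsequence of a random permutation. This is $(2+o(1))\sqrt n$ [15].

The difficulty in the upper bound is that the largest effectively blind set is chosen with knowledge of the entire order, whereas tie-breaking cannot use the future. We overcome this by extracting a fixed structure from $G$ with the method of Kleitman and Winston [14]. Fox, Kwan, and Sudakov [13] prove a related structural lemma for tournaments by a different argument.

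**Lemma 4.** *Let $n$ be sufficiently large and $\bar\alpha\ge\ln^5n$. There are a nonempty set $V\subseteq N$, an integer $K\le|V|\cdot O(\log^3n)/\bar\alpha$, and levels $\ell_i\in\{1,\dots,K\}$ such that each $i\in V$ observes at most $K$ agents $j\in V$ with $\ell_j\le\ell_i$.*

*Proof.* Form an undirected graph $\Gamma$ on $N\times\{1,\dots,n\}$ by joining $(i,t)$ and $(j,t')$ whenever $j\in N_i$ and $t'<t$. Draw independent uniform times $t_i\in\{1,\dots,n\}$ and order the agents by them, breaking ties at random. Every effectively blind set gives an independent set of $\Gamma$ contained in $\Pi=\{(i,t_i):i\in N\}$.

Let $\beta=32\ln^2n/\bar\alpha$. Given an independent set $I$, start with $C$ equal to all vertices. While some vertex of $C$ has more than $\beta|C|$ neighbors in $C$, take the first such vertex in a fixed order. If it is outside $I$, delete it. Otherwise record it, and delete it and its neighbors.

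Each recording multiplies $|C|$ by at most $1-\beta$. Hence at most $k$ vertices are recorded, where

$$k=\lfloor1+2\ln n/\beta\rfloor\le\bar\alpha/(8\ln n).$$

The recorded set determines the final $C$, so there are at most $n^{3k}$ possible final sets. Every unrecorded vertex of $I$ lies in $C$.

Let $\mu n$ be the largest size of a final set. Each $|\Pi\cap C|$ is a sum of independent indicators with total mean at most $\mu$. Therefore

$$\bar\alpha\le k+\mathbb E\max_C|\Pi\cap C|\le k+\ln\sum_C\mathbb Ee^{|\Pi\cap C|}\le k+3k\ln n+(e-1)\mu.$$

It follows that $\mu\ge\bar\alpha/4$. Fix a final set $C$ of size $\mu n$. It induces maximum degree at most $\beta|C|$.

Let $C_i=\{t:(i,t)\in C\}$. Rows with $|C_i|\le1$ contain at most half of $C$. By the pigeonhole principle, there is a power of two $q$ such that

$$V=\{i:2q\le|C_i|<4q\}\quad\text{has}\quad|V|\ge\frac{|C|}{8q\log_2n}.$$

For $i\in V$, let $m_i$ be the $q$th smallest element of $C_i$, and put $\ell_i=\lceil m_i/q\rceil\le2n/q$.

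If $j\in N_i\cap V$ and $\ell_j\le\ell_i$, then $m_j<m_i+q\le\max C_i$. The vertex $(i,\max C_i)$ then has at least $q$ neighbors in row $j$ of $C$. There are thus at most $\beta|C|/q$ such agents $j$. Taking $K=\lceil(2n+\beta|C|)/q\rceil$ gives

$$K/|V|\le16\log_2n\,(2/\mu+\beta)=O(\log^3n)/\bar\alpha.\qquad∎$$

*Proof of Theorem 2.* For the lower bound, take a snapshot as in Lemma 2 and a resource $r$. The agents $i$ that hold $r$ while no member of $P_i$ holds it form an effectively blind set. Condition on the history through the first arrival holding $r$. The remaining order is uniform, so the expected size of this set is at most $1+\bar\alpha$. Multiplying by $v_r$ and summing gives

$$\mathbb E\sum_iW(e_i\mid e_{P_i})\le(1+\bar\alpha)\,\mathbb EW(a(t)).$$

Since $\mathrm{OPT}\le\sum_iW(e_i\mid e_{P_i})+S(t)$, Lemma 2 yields

$$\mathrm{OPT}\le(2+\bar\alpha)\langle W(a)\rangle+n\eta+n\,\mathrm{OPT}/H.$$

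The upper bound is trivial unless the hypotheses of Lemma 4 hold, and we may then assume $K\le n$. We construct an exact assignment with $z_i=1$ for $i\in V$. Agents outside $V$ have target 0 and receive $\emptyset$.

Create a *batch* of $B=\lceil\ln n\rceil$ unit resources for each integer strictly between $-K$ and $K$. An agent $i\in V$ arriving in position $p$ has *slot* $\sigma_i=\lceil pK/n\rceil$. It receives a resource from batch $\sigma_i-\ell_i$ that no member of $P_i$ holds. If there is none, it receives a spare unit resource reserved for it. This assignment is exact.

An earlier agent $j$ with $\ell_j>\ell_i$ uses a smaller batch than $i$. At most $K$ other members of $V$ are observed by $i$, and each can share its batch only by arriving in one prescribed slot. A slot has at most $2n/K$ positions. Given the position of $i$, the probability that it needs its spare is therefore at most

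$$\binom KB\Big(\frac{2n/K}{n-B}\Big)^B\le\frac{4^B}{B!}\le\frac1n$$

for large $n$. The cost is at most $(2KB+1)/|V|=O(\log^4n)/\bar\alpha$. Apply Lemma 3. ∎

### C. Mutual and One-Way Observation

A *chain* is a set of agents that can be listed so that each observes all earlier ones. A *team* is a set of agents that all observe one another. Let $\theta(G)$ be the least total weight of a nonnegative weighting of chains in which every agent receives weight exactly 1. Define $\theta_2(G)$ in the same way using teams.

**Theorem 3.** *For every information graph $G$,*

$$\mathrm{LR}(\mathrm{MC},G)\ge\max\left\{\frac1{1+\theta_2(G)},\ \frac1{1+3\sqrt{n\,\theta(G)}}\right\}.$$

The first expression is the equilibrium bound of [4], which therefore survives under marginal contribution learning. With $k$ blind or isolated agents, $\theta_2\le k+1$, and we recover $1/(2+k)$.

For acyclic graphs, the equilibrium bound is $1/(1+\theta)$ [8]. The second expression replaces $\theta$, up to a constant, by its geometric mean with $n$, the value of $\theta$ under total blindness. Theorem 4 shows that this is necessary, up to logarithmic factors, for disjoint chains of equal length.

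*Proof.* Let $a_i'$ be the action that agent $i$ would choose if selected at the current profile $a$. By (1),

$$\mathrm{OPT}\le\langle W(a)\rangle+\sum_i\langle W(a_i'\mid a_{N_i})\rangle+n\eta.\tag{2}$$

For any $Q\subseteq N$, the expected one-step change of $W(a_Q)$ is

$$\frac1n\sum_{i\in Q}\mathbb E\big[W(a_i'\mid a_{Q\setminus i})-W(a_i\mid a_{Q\setminus i})\big].$$

These changes telescope over time, and $\sum_{i\in Q}W(a_i\mid a_{Q\setminus i})\le W(a)$. Thus, as $H\to\infty$,

$$\sum_{i\in Q}\langle W(a_i'\mid a_{Q\setminus i})\rangle\le\langle W(a)\rangle+o(1).\tag{3}$$

For a team $Q$, we have $Q\setminus i\subseteq N_i$. Its members therefore contribute at most $\langle W(a)\rangle+o(1)$ to the sum in (2). Weighting the teams proves the first bound.

Now cut a chain of $s$ agents into at most $\lceil\sqrt s\rceil$ consecutive blocks of size at most $\lceil\sqrt s\rceil$. Let $Q_b$ be the union of the first $b$ blocks. For $i$ in block $b$,

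$$W(a_i'\mid a_{N_i})\le W(a_i'\mid a_{Q_{b-1}})\le W(a_i'\mid a_{Q_b\setminus i})+W(a_{Q_b})-W(a_{Q_{b-1}}).$$

The first inequality uses $Q_{b-1}\subseteq N_i$, and the second uses monotonicity.

Sum over the chain. By (3), the first terms contribute at most $\langle W(a)\rangle+o(1)$ per block. The differences contribute at most $\lceil\sqrt s\rceil\langle W(a)\rangle$ in total. Since $2\lceil\sqrt s\rceil\le3\sqrt s$, the chain contributes at most $3\sqrt s\,\langle W(a)\rangle+o(1)$.

For optimal chain weights $y_Q$, the Cauchy–Schwarz inequality gives $\sum_Qy_Q\sqrt{|Q|}\le\sqrt{n\theta}$. Substitution in (2) completes the proof. ∎

## III. Log-Linear Learning

As $T\to0$, log-linear learning breaks ties uniformly at random. We now show that this is enough to sustain a polynomial loss.

**Theorem 4.** *Suppose $G$ contains $g$ disjoint groups of $s$ agents, with no observation between different groups and no directed cycle within a group. For every separable standard design, there are a covering instance and a time $H=O(n\log^2n)$ such that log-linear learning satisfies*

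$$\mathbb EW(a(t))\le\frac{O(\log^3n)}{g\sqrt s}\,\mathrm{OPT}$$

*for every sufficiently small $T>0$, every initial profile, and all $t\ge H$.*

For $g$ disjoint chains of length $s$, with no other agents or links, $g\sqrt s=\sqrt{n\theta}$. This matches Theorem 3 up to logarithmic factors. For one chain, marginal contribution always has a pure equilibrium, and every such equilibrium attains $1/2$. Its low-temperature log-linear guarantee nevertheless lies between $1/(1+3\sqrt n)$ and $O(\log^3n)/\sqrt n$.

In the construction, a few indifferent agents keep changing a label, and the others copy it. Each label has its own list of resources, which the agents fill as in patience sorting [15]. A list is abandoned before the agents can spread far along it. To handle every separable design, we organize the copying with the exponential shifts of Miller, Peng, and Xu [16]. We also use the device of pinning bystanders to resources, as in [17].

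*Proof.* We may assume that $n$ is large. Let $Y$ be the union of the groups, and give every other agent only the empty action. For $i,j\in Y$, say that $i$ *depends on* $j$ if $j\in N_i$ and $f_i(X\cup\{j\})\ne f_i(X)$ for some $X\subseteq(N_i\cap Y)\setminus\{j\}$. A resource held by no agent on which $i$ depends is worth its full value to $i$.

*Step 1: A forest.* Draw an arc from $j$ to $i$ when $i$ depends on $j$, and let $d(u,i)$ denote directed distance. Draw independent mean-one exponential variables $\delta_u$ for $u\in Y$. The *root* of $i$ is the agent $u$ maximizing the score $\delta_u-d(u,i)$. Denote the maximum by $\nu_i>0$.

Each nonroot takes as its parent its predecessor on a shortest path from its root. The parent has the same root, since a better root for the parent would also be better for the child. This defines a forest of depth at most $\max_u\delta_u$.

Call $i$ *good* if its best score exceeds all its other scores by more than 2. For every $x$, we have $\Pr(\delta_u>x+2)\ge e^{-2}\Pr(\delta_u>x)$. Conditioning on the other shifts and summing over $u$ shows that $i$ is good with probability at least $e^{-2}$.

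All shifts are at most $D=2\ln n$ with probability at least $1-1/n$. We can therefore fix shifts that are at most $D$ and make at least $gs/10$ agents good. Let $V$ be a largest set of good agents with a common value of $\lfloor\nu_i\rfloor$. Then

$$|V|\ge\frac{gs}{10(D+1)}.$$

Suppose $i\in V$ depends on $j\in V$. The root of $j$ has score at least $\nu_j-1>\nu_i-2$ at $i$. Since $i$ is good, *the two agents belong to the same tree*. By acyclicity, a root in $V$ depends on no member of $V$.

*Step 2: The instance.* Put $\tau=\lceil40n\ln n\rceil$ and $M=\lceil2\tau/n\rceil+2$. Each agent in $Y$ chooses a label in $\{1,\dots,M\}$. Zero-valued resources make actions with different labels distinct.

For each child $i$ with parent $j$, fix a set $X$ witnessing the dependence and create $M$ new *signal* resources $r_1,\dots,r_M$, used as follows.

- Every action of every member of $X$ contains all of them.
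- Agent $i$ with label $x$ holds $r_x$.
- Agent $j$ with label $x$ holds $r_x$ if $f_i(X\cup\{j\})>f_i(X)$, and otherwise holds all of them except $r_x$.

All signal resources have the same positive value, with total value at most 1. These resources give $i$ a strictly positive gain for matching the label of $j$. They give no preference among actions to members of $X$. They give none to $j$ either, because $j$ does not observe $i$.

Each agent in $V$ also chooses one *pile* $(x,k)$, where $x$ is its label and $1\le k\le n$. Pile $(x,k)$ is a resource of value $v_k$, with $1+\varepsilon>v_1>\dots>v_n\ge1$. Choose $\varepsilon<1$ smaller than every matching gain. The agents in $V$ can take distinct piles, so $\mathrm{OPT}\ge|V|$.

For every label, some pile is held by no other agent. The best pile utility for each label therefore lies in $[1,1+\varepsilon]$. Best responses with uniformly random ties consequently have three properties:

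(a) A nonroot copies its parent's label.

(b) A root draws a uniform label, independently of the past.

(c) If an agent takes pile $(x,k)$ with $k\ge2$, then $(x,k-1)$ is held by an agent on which it depends. That agent belongs to its tree.

*Step 3: The trajectory.* Start from any profile and run these dynamics for $J=\lceil4\log_2n\rceil$ windows of $\tau$ steps. Put $H=J\tau$ and

$$K=\lceil4\sqrt{sH/n}\,\rceil+\lceil3\log_2n\rceil.$$

List each group so that agents observe only earlier members of their group. With probability $1-O(1/n)$, all of the following hold.

1. *In every window, each path from a root to one of its descendants appears as a subsequence of the selections.* Failure for one path and window requires a binomial variable of mean $\tau/n\ge40\ln n$ to be at most $D$. By a Chernoff bound, this has probability at most $n^{-5}$.

2. *For every root and label, there is a window in which the root does not draw that label.* The probability of drawing it in one window is at most $\tau/(nM)\le1/2$, independently across windows. Failure for one pair has probability at most $n^{-4}$.

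3. *No $K$ distinct agents of one group appear in increasing order as a subsequence of the selections.* Failure has probability at most

$$g\binom sK\binom HKn^{-K}\le n\Big(\frac{e^2sH}{nK^2}\Big)^K\le n2^{-K}\le n^{-2}.$$

Fix a tree and a label $x$. By (a) and event 1, every label in the tree at the end of a window was drawn by the root during that window. By event 2, there is a time $t^*\le H$ at which no member of the tree has label $x$.

Suppose a member holds $(x,k)$ at time $H$. It took that pile after $t^*$. By (c), if $k\ge2$, it then observed a member of its tree holding $(x,k-1)$, which was also taken after $t^*$. Continuing backward produces $k$ agents of one group selected in increasing order. Event 3 gives $k<K$.

On these events, the welfare at time $H$ is at most $1+2MK=O(\sqrt s\log^2n)$. It never exceeds $2n+1$, so its expectation is also $O(\sqrt s\log^2n)$.

The state space is finite, and the transition matrix of log-linear learning tends to that of the dynamics just analyzed as $T\to0$. For sufficiently small $T$, the expectation after $H$ steps therefore changes by at most 1, uniformly over initial profiles. The Markov property extends the bound to all $t\ge H$. Dividing by $|V|$ completes the proof. ∎

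On an acyclic graph, exact best responses do converge if agents keep their current action whenever it is optimal. One directed cycle defeats this remedy.

**Theorem 5.** *Let $N_1=\{3\}$, $N_2=\{1\}$, $N_3=\{2\}$, and $N_i=\{1,\dots,i-1\}$ for $i\ge4$. There is a covering instance in which every marginal contribution best response is unique and, from every initial profile, the long-run welfare of best response is $O(\log^2n/\sqrt n)\,\mathrm{OPT}$.*

Of any two agents in this graph, one observes the other. Its pure price of anarchy for covering games is therefore $1/2$ [6].

*Proof.* Assume that $n$ is large. Use the instance of Step 2 with $V=\{4,\dots,n\}$ and $X=\emptyset$ in every signal. Every member of $V$ copies agent 1. Agent 2 copies 1, agent 3 copies 2, and agent 1 takes the label of agent 3 plus one, modulo $M$. No agent observes an agent that copies it. Thus labels are strictly preferred as described, and each member of $V$ strictly prefers the first pile of its label that it sees vacant.

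Once agents 2 and 3 are selected consecutively, the three labels agree. This happens almost surely. From then on, exactly one of the three agents wishes to change its label. A change occurs independently with probability $1/n$ per step, and every third change advances the label of agent 1.

Consider any three subsequent consecutive windows of $\tau$ steps. With probability $1-O(1/n)$, every agent updates in each window, and each window contains between 3 and $2\tau/n$ changes. The label of agent 1 then advances in the middle window but does not complete a revolution over the three windows. Hence, for each label $x$, agent 1 avoids $x$ throughout the first or the third window. At the end of that window, no member of $V$ has label $x$.

The backward argument and event 3 of Step 3 now apply with $H=3\tau$ and $s=n-3$. They bound the expected welfare by $O(\sqrt n\log^2n)$, while $\mathrm{OPT}\ge n-3$. ∎

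## IV. Conclusion

With worst-case ties, the long-run cost of denied observation under best response is, up to a logarithmic factor, the cost of one greedy pass in random order. Marginal contribution is optimal among standard designs to the same accuracy. The equilibrium guarantee for teams of mutually observing agents survives learning. The guarantee for a one-way hierarchy can deteriorate by a factor of nearly $\sqrt n$, even under log-linear learning.

These limits concern best response and log-linear learning with equal update rates. They do not apply to no-regret algorithms or to designs that reward overlap. Two questions remain open: whether the upper bound of Theorem 2 holds on every graph for separable designs with uniformly random ties, and whether $\gamma(G)$ has an equally explicit description for general submodular objectives.
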